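# Absolute Perturbations Can Gain or Lose a Factor of the Dimension in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Absolute Thompson Sampling (ATS), proposed by Kitamura, Liu and Szepesvári (2026), modifies Thompson Sampling (TS) by trying both signs of the perturbation. The two algorithms share the regret bound $\widetilde O(d^{3/2}\sqrt K)$, and in experiments their regrets differ by a constant factor. We determine how far apart they can be on a fixed arm set. We construct a set on which TS has regret $\widetilde O(\sqrt{dK})$ for every parameter, which is minimax optimal for that set up to logarithms. On the same set, ATS and its ensemble version, with any ensemble size up to $K$, have worst-case regret $\widetilde\Omega(d^{3/2}\sqrt K)$. A small change to the set reverses the roles. We also prove that, on every arm set, each of these algorithms is within a factor $\widetilde O(d)$ of the minimax regret. Hence the largest gain and the largest loss from taking absolute values are both $\widetilde\Theta(d)$.

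## 1 Introduction

We consider stochastic linear bandits with a fixed arm set in $\mathbb R^d$ and horizon $K$. Thompson Sampling (TS) adds a Gaussian perturbation to the ridge estimate and acts greedily. Kitamura et al. (2026) proposed two variants. Absolute Thompson Sampling (ATS) keeps the better of the two signs of the perturbation. Ensemble Absolute Thompson Sampling (EATS) keeps the best of $N$ such pairs, and its objective tends to that of the Upper Confidence Bound (UCB) algorithm as $N\to\infty$.

There are good reasons to expect the absolute value to matter little. ATS has the same $\widetilde O(d^{3/2}\sqrt K)$ guarantee as TS. At equal perturbation scale and from a common history, its expected one-round regret is at most twice that of TS, because it pulls one of the two arms that TS would pull with perturbations $\pm\xi$. In all three of their test environments, Kitamura et al. found that the regrets differ by roughly a constant factor.

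We show that this equivalence fails in both directions. Section 4 constructs two arm sets with the following regrets, in the worst case over the parameter and up to logarithmic factors.

| Arm set | Minimax regret | TS | ATS, and EATS with $N\le K$ |
|---|---|---|---|
| $\mathcal A_X$ | $\sqrt{dK}$ | $d^{3/2}\sqrt K$ | $\sqrt{dK}$ |
| $\mathcal A_Y$ | $\sqrt{dK}$ | $\sqrt{dK}$ | $d^{3/2}\sqrt K$ |

The gap is a factor $d$, larger than the factor $\sqrt d$ between the general bounds for TS and UCB. The second row shows that the regret bound for ATS is tight up to logarithms even on a set where TS is optimal, and that polynomial ensembles do not repair the loss.

Section 5 shows that these examples are extremal. On every arm set, the worst-case regret of each algorithm is at most $O(d\ln^2K)$ times the minimax regret of that set.

## 2 Related Work

Agrawal and Goyal (2013) and Abeille and Lazaric (2017) proved the $\widetilde O(d^{3/2}\sqrt K)$ bound for TS. Hamidi and Bayati (2020) showed that TS can have linear regret without inflation. Jaiswal et al. (2026) gave an $\Omega(d^{3/2}\sqrt K)$ bound for a tempered version on the cube. On the positive side, Abeille et al. (2025) obtained $\widetilde O(d\sqrt K)$ on smooth, strongly convex sets, and Gopalan (2026) obtained $O(d\sqrt K)$ on general sets by freezing the sampling mean in stages. We know of no earlier separation between TS and ATS in either direction.

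Removing pessimistic samples from TS goes back to Chapelle and Li (2011) and May et al. (2012). Yan and Zhong (2026) showed that optimism changes how TS divides its pulls among equally good arms. Lattimore and Szepesvári (2017) showed that both optimism and TS can suffer by neglecting informative arms. Our construction is related to both observations: TS and ATS choose differently among almost equally good arms, and these arms carry different information. In our case the extra information can either help or hurt.

The proof in Section 5 uses the saturated-arm argument of Agrawal and Goyal (2013). It also uses the width of differences of arms under a design, a quantity familiar from best-arm identification (Soare et al., 2014).

## 3 Preliminary

We write $\|u\|_M=\sqrt{u^\top Mu}$ and $[n]=\{1,\dots,n\}$. For a set $B$ of coordinates, $u_B$ and $M_{BB}$ are the corresponding subvector and submatrix, and $\mathbb S_B$ is the unit sphere of the coordinate subspace. The constants $c,C,d_0$, and those hidden in $O(\cdot)$, are positive and universal.

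### 3.1 Stochastic Linear Bandits

Let $d,K\ge2$. The arm set $\mathcal A$ is a compact subset of the unit ball, and $\|\theta^\star\|_2\le1$. Pulling $\phi_k$ yields a reward $r_k$ equal to $\phi_k^\top\theta^\star$ plus independent standard Gaussian noise. With $r^\star=\max_{\phi\in\mathcal A}\phi^\top\theta^\star$, define for a policy $\pi$

$$
\mathrm{Reg}(K)=\sum_{k=1}^K(r^\star-\phi_k^\top\theta^\star),\qquad
\mathfrak R(\pi,\mathcal A)=\sup_{\|\theta^\star\|_2\le1}\mathbb E\,\mathrm{Reg}(K),\qquad
\mathfrak R^\star(\mathcal A)=\inf_\pi\mathfrak R(\pi,\mathcal A).
$$

We write $\mathbb P_k$ and $\mathbb E_k$ for conditioning on the history before round $k$.

### 3.2 Basic Algorithms

We use the tuning of Kitamura et al. (2026), with regularization $1$ and confidence parameter $1/K$:

$$
\Lambda_k=I+\sum_{t<k}\phi_t\phi_t^\top,\qquad
\hat\theta_k=\Lambda_k^{-1}\sum_{t<k}\phi_tr_t,\qquad
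\beta_k=1+\sqrt{d\ln(K(1+k))}.
$$

In round $k$, each algorithm draws independent vectors $\eta^1,\dots,\eta^N\sim\mathcal N(0,\Lambda_k^{-1})$ and forms the *queries*

$$q^{i,s}=\hat\theta_k/\sigma_k+s\,\eta^i .$$

It maximizes the *value* $\phi^\top q$ jointly over arms and queries, and pulls the maximizing arm. Ties are broken by any measurable rule.

| Rule | Draws | Signs $s$ | Scale $\sigma_k$ |
|---|---|---|---|
| TS | $N=1$ | $+1$ | $\beta_k$ |
| ATS | $N=1$ | $\pm1$ | $\sqrt{\pi/2}\,\beta_k$ or $\beta_k$ |
| EATS | $2\le N\le K$ | $\pm1$ | $\beta_k/\sqrt{2\ln N}$ |

We call ATS and EATS the *absolute rules*. In all cases $\sqrt{d/2}\le\sigma_k\le\sigma_K=O(\sqrt{d\ln K})$. Throughout, $\tau=\sqrt{20\ln K}$, so that $e^{-\tau^2/2}=K^{-10}$.

## 4 Two Separating Arm Sets

A sphere of radius $h$ in $n$ coordinates has value about $h\sqrt n$ under a Gaussian query, although its true reward is at most $h$. This value is sharply concentrated, and it decreases as those coordinates are measured. We attach one sphere to a family of safe arms and let a second sphere act as a trap. The choice between the two then depends on how much each has been measured. Our key idea is to add a component that makes TS, and no absolute rule, take many extra measurements of one sphere.

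In this section, $d\ge d_0$ and $d^3\le K\le\exp(d^{1/30})$. Let $n=\lfloor(d-1)/3\rfloor$. We use coordinate $0$, with basis vector $e_0$, and three disjoint blocks $X,Y,Z$ of $n$ further coordinates. Set

$$
\nu=\tau^{-3},\quad \epsilon=\tau^{-5},\quad \ell=\epsilon\sqrt{\frac nK},\quad h=\frac{\epsilon\ell}7,\quad
\omega=\frac{Kh^2}{n}=\frac{\epsilon^4}{49},\quad H=\frac{\omega h\sqrt n}{2}.
$$

Fix $W\in\{X,Y\}$. Let $(z_j)$ and $(w_j)$ be the standard bases of the blocks $Z$ and $W$, and define

$$
\Gamma_W=\underbrace{\{\ell z_j:j\in[n]\}}_{\text{plain}}\ \cup\ \underbrace{\{-(1-\nu)\ell z_j+7h\,w_j:j\in[n]\}}_{\text{probe}} .
$$

With $g_X=2$ and $g_Y=1/10$, the arm set is

$$
\mathcal A_W=\underbrace{\big(\{\pm\tfrac12e_0\}+h\,\mathbb S_X+\Gamma_W\big)}_{\text{safe arms}}\ \cup\ \underbrace{\big(1-\tfrac12g_W\omega\big)h\,\mathbb S_Y}_{\text{trap arms}},
$$

where the sums are Minkowski sums. A safe arm inherits an *index* $j$ and a type, plain or probe, from its component in $\Gamma_W$.

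Taking $d_0$ large makes $\tau$ large. We write $o(1)$ for a quantity that tends to zero as $\tau\to\infty$, uniformly in all other variables. Since $n\ge c\tau^{60}$,

$$
\frac{\tau\ell}{H}=O\Big(\frac{\tau^{26}}{\sqrt n}\Big)=o(1),\qquad
S_*:=\frac1{(\epsilon\ell)^2}=\frac{K}{\epsilon^4n}=o(K). \tag{1}
$$

Elements of $\Gamma_W$ have norm at most $\ell$. Thus every arm has norm at most $2\ell$ outside coordinate $0$, and $\mathcal A_W$ lies in the unit ball.

### 4.1 Properties of the Construction

Let $S_k$, $T_k$ and $P_k$ count the safe, trap and probe pulls before round $k$. Let $b_t$ be $\phi_t$ with coordinate $0$ deleted, and put

$$
V_k=\sum_{t<k}b_tb_t^\top,\qquad a_B=\frac1{Kh^2}\sum_{t<k}\|(\phi_t)_B\|_2^2\le64\quad(B\in\{X,Y\}).
$$

The number $a_B$ records how much block $B$ has been measured. We drop the subscript $k$ when the round is fixed, and write $\Sigma=\Lambda^{-1}$ and $\mu=\hat\theta/\sigma$.

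Call the history before round $k$ **regular** if

$$
V_k\preceq10\epsilon^2I\qquad\text{and}\qquad\|\hat\theta_k-\theta^\star\|_{\Lambda_k}\le3\epsilon\sqrt n . \tag{2}
$$

Since $\sigma\ge\sqrt n$ and $\Lambda\succeq I$, regularity implies $\|\mu\|_2\le4\epsilon$.

Every arm has at most one nonzero coordinate in $Z$, so $\Lambda_{ZZ}$ is diagonal. Let $\lambda_j=z_j^\top\Lambda z_j$ and define

$$\zeta^i_j=\lambda_j^{-1/2}\,z_j^\top\Lambda\eta^i .$$

Given the history, $\Lambda\eta^i$ has covariance $\Lambda$, and its cross-covariance with $\eta^i$ is $I$. Hence the $\zeta^i_j$ are independent standard Gaussians, and they are independent of all coordinates of the draws outside $Z$. Moreover,

$$\mathrm{Var}(z_j^\top\eta^i-\zeta^i_j)\le2-2\lambda_j^{-1/2}\le\lambda_j-1 .$$

Call the draws of a round **typical** if, for all $i\in[N]$, all $j\in[n]$, all coordinates $m$ and both $B\in\{X,Y\}$,

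$$
\begin{gathered}
|\eta^i_m|\le\tau\sqrt{\Sigma_{mm}},\qquad 1\le\|\zeta^i\|_\infty\le\tau,\\
|z_j^\top\eta^i-\zeta^i_j|\le\tau\sqrt{\lambda_j-1},\qquad
\Big|\|\eta^i_B\|_2-\sqrt{\operatorname{tr}\Sigma_{BB}}\Big|\le\tau+1 .
\end{gathered}
$$

By Lemma 5, the bound $\Sigma\preceq I$ and a union bound,

$$
\mathbb P_k(\text{not typical})\le 2N(d+2n+2)K^{-10}+N(0.7)^n\le K^{-8}. \tag{3}
$$

**Lemma 1 (Values of the arms).** *Suppose the history is regular and the draws are typical. Then every query $q=q^{i,s}$ has the following properties.*

*(a) Both $|\eta^i_0|$ and $|q_0-\theta^\star_0/\sigma|$ are at most $3\tau/\sqrt{1+S}$.*

*(b) The plain and probe elements of $\Gamma_W$ with index $j$ have respective values*

$$\ell\big(s\zeta^i_j+O(\tau^{-4})\big)\qquad\text{and}\qquad\ell\big(-(1-\nu)s\zeta^i_j+O(\tau^{-4})\big).$$

*(c) For $B\in\{X,Y\}$, we have $h\|q_B\|_2=h\sqrt n-H(a_B+o(1))$. Consequently,*

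$$
\max_{\phi\text{ safe}}\phi^\top q-\max_{\phi\text{ trap}}\phi^\top q=\tfrac12|q_0|+H\big(g_W+a_Y-a_X+o(1)\big). \tag{4}
$$

*Proof.* Put $\kappa=10\epsilon^2$ and $v=\sum_{t<k}(\phi_t)_0\,b_t$. Then

$$\Lambda=\begin{pmatrix}1+S/4&v^\top\\ v&I+V\end{pmatrix}.$$

Cauchy–Schwarz gives $vv^\top\preceq(S/4)V$, so $\|v\|_2^2\le\kappa S/4$.

(a) By the Schur complement formula, $1/\Sigma_{00}\ge1+S/4-\|v\|_2^2\ge(1+S)/5$. Both quantities in (a) are at most $(\tau+3\epsilon)\sqrt{\Sigma_{00}}$, which gives the claim.

(b) Since $\lambda_j-1\le\kappa$, we have $|z_j^\top q-s\zeta^i_j|\le4\epsilon+\tau\sqrt\kappa=O(\tau^{-4})$. Also $7h|w_j^\top q|\le\epsilon\ell(\tau+4\epsilon)=O(\tau^{-4}\ell)$.

(c) The lower right block of $\Sigma$ is $(I+V')^{-1}$, where $V'=V-vv^\top/(1+S/4)$. We have $0\preceq V'\preceq V\preceq\kappa I$ and $\operatorname{tr}(V-V')\le\kappa$. Hence

$$I-V'\preceq(I+V')^{-1}\preceq I-(1-\kappa)V' .$$

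As $\operatorname{tr}V_{BB}=n\omega a_B$, this gives $\operatorname{tr}\Sigma_{BB}=n(1-\omega a_B+o(\omega))$. Therefore

$$\|q_B\|_2=\sqrt n\,\big(1-\tfrac12\omega a_B+o(\omega)\big)+O(\tau),$$

and $\tau h=o(H)$ by (1). This proves the first claim.

The best safe value is $\frac12|q_0|+h\|q_X\|_2+O(\tau\ell)$ by (b). The best trap value is $(1-\frac12g_W\omega)h\|q_Y\|_2=h\sqrt n-H(a_Y+g_W+o(1))$. Subtracting and using (1) gives (4). ∎

A probe is almost the mirror image of a plain element, but slightly shorter. A rule that may choose the sign therefore prefers the plain element.

**Lemma 2 (Absolute rules avoid probes).** *If the history is regular, the draws are typical and $S\ge S_*$, then an absolute rule does not pull a probe.*

*Proof.* Fix a query $q^{i,s}$. By Lemma 1(b), every probe arm has value at most

$$\tfrac12|q^{i,s}_0|+h\|q^{i,s}_X\|_2+\ell\big((1-\nu)\|\zeta^i\|_\infty+O(\tau^{-4})\big).$$

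Let $s'$ be the sign of an entry of $\zeta^i$ of largest magnitude. Under $q^{i,s'}$, some plain arm has value at least

$$\tfrac12|q^{i,s'}_0|+h\|q^{i,s'}_X\|_2+\ell\big(\|\zeta^i\|_\infty-O(\tau^{-4})\big).$$

The first terms differ by at most $|\eta^i_0|\le3\tau\epsilon\ell$, by Lemma 1(a). The second terms differ by at most $2h\|\mu\|_2$. Both differences are $O(\tau^{-4}\ell)$, whereas $\nu\ell\|\zeta^i\|_\infty\ge\tau^{-3}\ell$. So the plain arm has strictly larger value. ∎

TS has to accept the sign it draws. The next lemma shows that it probes often, and that all rules spread their pulls over the indices.

**Lemma 3 (Pull probabilities).** *Suppose the history is regular.*

*(a) For every rule and every $j$, $\mathbb P_k(\text{the draws are typical and }\phi_k\text{ is safe with index }j)\le2/n$.*

*(b) For TS, $\mathbb P_k(\phi_k\text{ is a probe})\ge\frac14\mathbb P_k(\phi_k\text{ is safe})-2K^{-8}$.*

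*Proof.* Let $\gamma=2\tau^{-2}$. The standard Gaussian density $f$ satisfies $f(x)\le e^{2\gamma\tau+2\gamma^2}f(x+2\gamma)\le2f(x+2\gamma)$ on $[0,\tau]$. Thus, for $\zeta\sim\mathcal N(0,1)$ and every real $t$,

$$
\mathbb P(t\le|\zeta|\le\tau)\le2\,\mathbb P(|\zeta|>t+2\gamma). \tag{5}
$$

For typical draws, Lemma 1(b) shows that the plain and probe elements with index $j$ have values within $\gamma\ell$ of $\ell s\zeta^i_j$ and $-\ell s\zeta^i_j$, respectively. We condition on the history and on the coordinates of the draws outside $Z$. The $\zeta^i_j$ remain independent standard Gaussians.

(a) Let $c_i=\ell^{-1}\max_s\big(\frac12|q^{i,s}_0|+h\|q^{i,s}_X\|_2\big)$, where $s$ ranges over the signs of the rule. The conditioning fixes $c_i$. For typical draws, the best value obtainable from draw $i$ and index $j$ is within $\gamma\ell$ of $\ell(c_i+|\zeta^i_j|)$. Put

$$t_{ij}=\max_{(i',j')\ne(i,j)}\big(c_{i'}+|\zeta^{i'}_{j'}|\big)-c_i ,$$

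which is independent of $\zeta^i_j$. If the draws are typical and the pair $(i,j)$ is selected, then $t_{ij}-2\gamma\le|\zeta^i_j|\le\tau$. By (5), the probability in (a) is at most $2\sum_i\mathbb P(|\zeta^i_j|>t_{ij})$. This sum is the probability that the maximum of $c_{i'}+|\zeta^{i'}_{j'}|$ is attained with $j'=j$. By symmetry it equals $1/n$.

(b) There is a single query $q$. Let $\ell t$ be the best trap value minus $\frac12|q_0|+h\|q_X\|_2$, so that the conditioning fixes $t$. Put

$$t_j=\max\Big\{t-\gamma,\ \max_{j'\ne j}|\zeta_{j'}|\Big\}\ge0 .$$

If the draws are typical and the pull is safe, then $\|\zeta\|_\infty\ge t-\gamma$. Hence $t_j\le|\zeta_j|\le\tau$ for some $j$.

The events $F_j=\{\zeta_j<-t_j-2\gamma\}$ are disjoint. On $F_j$, for typical draws, the probe element with index $j$ has value above $\ell(t_j+\gamma)$. This threshold is at least $\ell t$ and at least the value of every plain element, so TS pulls a probe. By the symmetry of $\zeta_j$ and (5),

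$$
\sum_j\mathbb P(F_j)\ge\frac14\sum_j\mathbb P(t_j\le|\zeta_j|\le\tau)\ge\frac14\,\mathbb P(\text{typical and safe}).
$$

Average over the coordinates outside $Z$ and apply (3) on both sides. ∎

### 4.2 Regret Analysis

**Theorem 1.** *Let $d\ge d_0$ and $d^3\le K\le\exp(d^{1/30})$. For every absolute rule $\pi$,*

$$
\begin{aligned}
\mathfrak R(\pi,\mathcal A_X)&\le C\sqrt{dK}\ln K, &\qquad \mathfrak R(\mathrm{TS},\mathcal A_X)&\ge c\,d^{3/2}\sqrt K/\ln^{15}K,\\
\mathfrak R(\mathrm{TS},\mathcal A_Y)&\le C\sqrt{dK}\ln K, &\qquad \mathfrak R(\pi,\mathcal A_Y)&\ge c\,d^{3/2}\sqrt K/\ln^{15}K .
\end{aligned}
$$

*Both lower bounds hold for the realized regret with probability at least $1-1/K$, at one parameter that does not depend on the rule.*

*Proof.* We first show that all histories are regular (**Step 1**). We then use (4) to show that one rule never enters the trap (**Step 2**), while the other spends a constant fraction of its time there (**Step 3**).

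**Step 1. The good event.** Fix a rule, a block $W$ and a parameter. We claim that there is an event $\mathcal E$ of probability at least $1-1/K$ on which, for all $k\le K$, the history is regular, the draws are typical, and

$$
P_k\ge S_k/4-o(K)\quad\text{for TS},\qquad P_k=o(K)\quad\text{for absolute rules}. \tag{6}
$$

By (3), all draws are typical except with probability $K^{-7}$. Hadamard's inequality gives

$$\ln\det\Lambda_k\le\ln(1+K)+\operatorname{tr}V_k\le\ln(1+K)+4\epsilon^2n .$$

By Lemma 4 with $\delta=K^{-2}$, the second condition in (2) therefore holds in all rounds, except with probability $K^{-2}$.

For the first condition, let $U_k=b_kb_k^\top$ if round $k$ has a regular history and typical draws, and let $U_k=0$ otherwise. In the former case write $b_k=b'+b''$, where $b'$ is the spherical part and $b''\in\Gamma_W\cup\{0\}$. Fix a unit vector $u$.

- The vector $b'$ has length at most $h$ and is parallel to $q_B$, for the selected query $q$ and some $B\in\{X,Y\}$. Lemma 1(c) gives $\|q_B\|_2\ge\sqrt n/2$. Thus $(u^\top b')^2\le(4h^2/n)\max_{i,B}(1+|u_B^\top\eta^i_B|)^2$. The maximum is over at most $2K$ Gaussians of variance at most one, so this bound has expectation $O(h^2\tau^2/n)=o(\ell^2/n)$.
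- If $b''$ has index $j$, then $(u^\top b'')^2\le\ell^2\big((u^\top z_j)^2+(u^\top w_j)^2\big)$. By Lemma 3(a), this contributes at most $2\ell^2/n$ in expectation.

Using $(x+y)^2\le2x^2+2y^2$, we get $\mathbb E_kU_k\preceq(5\ell^2/n)I$, and hence $\sum_k\mathbb E_kU_k\preceq5\epsilon^2I$. Apply Lemma 6 to $U_k-\mathbb E_kU_k$ with $R=4\ell^2$ and $x=5\epsilon^2$. It gives $\sum_kU_k\preceq10\epsilon^2I$, except with probability

$$d\exp\Big(-\frac{25K}{128n^2}\Big)\le d\,e^{-K^{1/3}} .$$

When these events all hold, induction on $k$ shows that $V_k=\sum_{t<k}U_t$ and that every history is regular.

For absolute rules, Lemma 2 and (1) now give $P_k\le S_*+1=o(K)$. For TS, apply the scalar case of Lemma 6 to the conditionally centered versions of $\frac14\mathbf 1\{\phi_t\text{ safe}\}-\mathbf 1\{\phi_t\text{ probe}\}$. Together with Lemma 3(b), this gives $S_k/4-P_k\le K^{2/3}+1$ for all $k$, outside a further event of probability $Ke^{-K^{1/3}/8}$. The failure probabilities sum to at most $1/K$.

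**Step 2. Upper bounds.** Let $\theta^\star$ be arbitrary, and work on $\mathcal E$. By (6):

- For an absolute rule on $\mathcal A_X$, we have $a_X\le(S+64P)/K\le1+o(1)$, while $g_X=2$.
- For TS on $\mathcal A_Y$, we have $a_X=S/K$ and $a_Y\ge49P/K\ge a_X-o(1)$, while $g_Y=1/10$.

In both cases (4) is positive for every query in every round. All pulls are therefore safe, and $S_k=k-1$.

A safe pull has regret at most $4\ell$, plus $|\theta^\star_0|$ if its coordinate $0$ has the wrong sign. A wrong sign requires $q_0\theta^\star_0\le0$ for the selected query. By Lemma 1(a), this implies

$$
|\theta^\star_0|\le3\tau\sigma_K/\sqrt k . \tag{7}
$$

Thus $\mathrm{Reg}(K)\le4\ell K+6\tau\sigma_K\sqrt K=O(\sqrt{dK}\ln K)$ on $\mathcal E$. The complement of $\mathcal E$ adds at most $2$ to the expectation.

**Step 3. Lower bounds.** Take $\theta^\star=2\Delta e_0$, where

$$\Delta=\frac{\sqrt n\,H}{10}=\frac{(n\omega)^{3/2}}{20\sqrt K}.$$

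Since $K\ge d^3$, this parameter has norm at most one. Each trap pull has regret $\Delta$.

Work on $\mathcal E$. Once $S\ge S_*$, Lemma 1(a), (1) and $\sigma\ge\sqrt n$ give $\frac12|q_0|\le H/10+o(H)$. By (4), a safe pull in such a round requires

$$
a_X\le a_Y+g_W+\tfrac1{10}+o(1). \tag{8}
$$

We combine this with (6).

- For TS on $\mathcal A_X$, each probe arm has norm at least $6h$ in block $X$. Hence $a_X\ge36P/K\ge9S/K-o(1)$. Since $a_Y\le1$, (8) gives $9S/K\le3.1+o(1)$.
- For an absolute rule on $\mathcal A_Y$, we have $a_X=S/K$ and $a_Y\le(T+49P)/K\le T/K+o(1)$. Since $S+T\le K$, (8) gives $2S/K\le1.2+o(1)$.

In either case, every safe pull occurs while $S\le\max\{S_*,(0.6+o(1))K\}$. So at least $K/3$ pulls are trap pulls, and

$$\mathrm{Reg}(K)\ge K\Delta/3\ge c\,d^{3/2}\sqrt K/\ln^{15}K .$$

Regret is nonnegative, so the bounds in expectation follow. ∎

**Remark 1 (A single parameter).** At $\theta^\star=2\Delta e_0$, the better rule incurs regret on $\mathcal E$ only through wrong signs. By (7), its regret is at most $9\tau^2\sigma_K^2/(2\Delta)=\widetilde O(\sqrt{K/d})$. On this instance the two regrets thus differ by a factor $\widetilde\Omega(d^2)$.

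## 5 The Largest Possible Separation

The general $\widetilde O(d^{3/2}\sqrt K)$ bound does not limit the ratio of two worst-case regrets to $\widetilde O(d)$, because an arm set may have minimax regret far below $\sqrt{dK}$. We need a bound that adapts to the arm set.

**Theorem 2.** *For every arm set $\mathcal A$ and every rule $\pi$ of Section 3.2,*

$$\mathfrak R(\pi,\mathcal A)\le C\,d\ln^2K\cdot\mathfrak R^\star(\mathcal A).$$

*Proof.* Fix any competing policy $\pi'$, and let $\mathbb P^0$ be its law when $\theta^\star=0$. Let $\psi$ be the arm that it pulls under $\mathbb P^0$ in a uniformly random round. Put

$$M=I+K\,\mathbb E[\psi\psi^\top],\qquad D=\max_{\phi,\phi'\in\mathcal A}\|\phi-\phi'\|_{M^{-1}} .$$

We may assume $D>0$. We show that $\pi'$ has worst-case regret at least $KD/16$ (**Step 1**), and that $\pi$ has regret $O(d\ln^2K\cdot KD)$ (**Steps 2 and 3**).

**Step 1. A lower bound for the competitor.** Let $\phi,\phi'$ attain $D$, and set $\theta=M^{-1}(\phi-\phi')/(2D)$. Then $\|\theta\|_2\le\|\theta\|_M=1/2$.

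For any sequence of arms, the regrets under $\theta$ and $-\theta$ sum to at least $K(\phi-\phi')^\top\theta=KD/2$. For one of the two signs, the regret is therefore at least $KD/4$ with $\mathbb P^0$-probability at least $1/2$.

The relative entropy of $\mathbb P^0$ with respect to the law under $\pm\theta$ is $\frac12\theta^\top(M-I)\theta\le1/8$. By Pinsker's inequality, the same event has probability at least $1/4$ under the corresponding parameter. Hence $\mathfrak R(\pi',\mathcal A)\ge KD/16$.

**Step 2. One round of the rule.** Now run $\pi$ with an arbitrary parameter. Call round $k$ *good* if $\|\hat\theta_k-\theta^\star\|_{\Lambda_k}\le\beta_k$ and $\|\eta^i\|_{\Lambda_k}\le\sqrt d+\tau$ for all $i$. By Lemmas 4 and 5, the first condition fails with probability at most $1/K$, and the second with conditional probability at most $K^{-9}$. Since $M\preceq(1+K)I$, the regret of any round is at most $D\sqrt{1+K}$. Rounds that are not good thus contribute $O(KD)$ in expectation.

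In a good round, let $\tilde\theta=\sigma_kq$ for the selected query $q$. Then

$$\|\tilde\theta-\theta^\star\|_{\Lambda_k}\le G:=\beta_K+\sigma_K(\sqrt d+\tau)=O(d\ln K).$$

As $\phi_k$ maximizes $\phi^\top\tilde\theta$, every arm $\phi$ satisfies

$$
(\phi-\phi_k)^\top\theta^\star\le G\,\|\phi-\phi_k\|_{\Lambda_k^{-1}} . \tag{9}
$$

Following Agrawal and Goyal (2013), let $\bar\phi_k$ minimize $\|\phi\|_{\Lambda_k^{-1}}$ among the arms with $r^\star-\phi^\top\theta^\star\le G\|\phi\|_{\Lambda_k^{-1}}$. This compact set contains an optimal arm. By (9), the regret of a good round is at most $G\big(2\|\bar\phi_k\|_{\Lambda_k^{-1}}+\|\phi_k\|_{\Lambda_k^{-1}}\big)$.

Suppose $\|\hat\theta_k-\theta^\star\|_{\Lambda_k}\le\beta_k$. Evaluating the queries at an optimal arm shows that

$$
\mathbb P_k\big(\phi_k^\top\tilde\theta\ge r^\star\big)\ge\mathbb P\Big(\max_{i,s}s\,\xi_i\ge\beta_k/\sigma_k\Big)\ge\frac1{10\sqrt{\ln K}},
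$$

where the $\xi_i$ are independent standard Gaussians. For TS and ATS, the last inequality follows from $\mathbb P(\xi_1\ge1)>0.15$. For EATS, put $x=\sqrt{2\ln N}\ge1$. The Mills ratio bound gives $\mathbb P(|\xi_1|\ge x)\ge0.39/(xN)$, so the probability is at least $1-e^{-0.39/x}\ge0.3/x$.

In a good round with $\phi_k^\top\tilde\theta\ge r^\star$, the arm $\phi_k$ belongs to the set that defines $\bar\phi_k$. This happens with conditional probability at least $1/(20\sqrt{\ln K})$. Hence $\|\bar\phi_k\|_{\Lambda_k^{-1}}\le20\sqrt{\ln K}\;\mathbb E_k\|\phi_k\|_{\Lambda_k^{-1}}$, and

$$
\mathbb E\,\mathrm{Reg}(K)\le O(G\sqrt{\ln K})\;\mathbb E\sum_{k=1}^K\|\phi_k\|_{\Lambda_k^{-1}}+O(KD). \tag{10}
$$

**Step 3. Summing the widths.** Suppose first that $KD^2\ge1/4$. The mean $m=\mathbb E\psi$ lies in the convex hull of $\mathcal A$ and satisfies $Kmm^\top\preceq M$. So every arm has $\|\phi\|_{M^{-1}}\le D+K^{-1/2}\le3D$.

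For $0\le x\le K$, we have $\ln(1+x)\le(1+\ln(1+K))\,x/(1+x)$. Applying this to the eigenvalues of $M-I$ gives

$$\ln\det M\le(1+\ln(1+K))\operatorname{tr}\big(M^{-1}(M-I)\big)\le9KD^2(1+\ln(1+K)).$$

By concavity of $\ln\det$,

$$\ln\det\Lambda_{K+1}\le\ln\det M+\operatorname{tr}\big(M^{-1}(\Lambda_{K+1}-M)\big)\le\ln\det M+9KD^2 .$$

Lemma 4 and Cauchy–Schwarz now give $\sum_k\|\phi_k\|_{\Lambda_k^{-1}}=O(KD\sqrt{\ln K})$. Inserting this into (10) proves the bound.

Suppose instead that $KD^2<1/4$. For every arm $\phi$, we have $\psi\psi^\top\preceq2\phi\phi^\top+2D^2M$. Taking expectations and rearranging gives

$$\frac{M}{2K}\preceq\frac IK+2\phi\phi^\top .$$

Sum this over $\phi_1,\dots,\phi_{k-1}$ and add $M/(2K)\preceq I$ to obtain $\Lambda_k\succeq kM/(6K)$. By (9) with an optimal arm, the regret of a good round is at most $GD\sqrt{6K/k}$. These bounds sum to at most $5GKD$.

In both cases $\mathfrak R(\pi,\mathcal A)\le Cd\ln^2K\cdot\mathfrak R(\pi',\mathcal A)$. Taking the infimum over $\pi'$ completes the proof. ∎

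**Corollary 1.** *Let $d$ and $K$ be as in Theorem 1, and let $\pi$ be an absolute rule. Then both*

$$
\sup_{\mathcal A}\frac{\mathfrak R(\pi,\mathcal A)}{\mathfrak R(\mathrm{TS},\mathcal A)}\qquad\text{and}\qquad
\sup_{\mathcal A}\frac{\mathfrak R(\mathrm{TS},\mathcal A)}{\mathfrak R(\pi,\mathcal A)},
$$

*taken over sets with at least two arms, lie between $cd/\ln^{16}K$ and $Cd\ln^2K$. On $\mathcal A_X$ and $\mathcal A_Y$, the better rule is minimax optimal up to logarithmic factors.*

*Proof.* Theorem 1 gives the lower bounds. Theorem 2 gives the upper bounds, since each denominator is at least $\mathfrak R^\star(\mathcal A)$. Applying Theorem 2 to the worse rule gives $\mathfrak R^\star(\mathcal A_W)\ge c\sqrt{dK}/\ln^{17}K$, which proves the last claim. ∎

## 6 Conclusion

Taking the absolute value of the perturbation can turn a nearly minimax optimal algorithm into one that is worse by a factor $\widetilde\Theta(d)$, and it can also do the reverse. No arm set allows a larger change in worst-case regret. The cause is that TS and ATS collect different data while pulling almost equally good arms.

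Our arm sets depend on the horizon, and we have not optimized the logarithmic factors, so the separation is asymptotic. It does not contradict the conjecture of Kitamura et al. (2026) that the regrets stay comparable on the hypercube. It remains open whether a polynomial separation holds for the uninflated rules, or on a single arm set as $K\to\infty$.

## A Useful Lemmas

**Lemma 4 (Confidence bound and elliptical potential; Abbasi-Yadkori et al., 2011).** *In the setting of Section 3, for any policy and any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\hat\theta_k-\theta^\star\|_{\Lambda_k}\le1+\sqrt{\ln\det\Lambda_k+2\ln(1/\delta)}\qquad\text{for all }k.$$

*For $\delta=1/K$, the right side is at most $\beta_k$. Moreover, every sequence of arms satisfies $\sum_{k\le K}\|\phi_k\|_{\Lambda_k^{-1}}^2\le2\ln\det\Lambda_{K+1}$.*

**Lemma 5 (Gaussian concentration; Boucheron et al., 2013).** *If $\xi\sim\mathcal N(0,I)$ and $F$ is $1$-Lipschitz, then $\mathrm{Var}\,F(\xi)\le1$ and $\mathbb P\big(F(\xi)-\mathbb EF(\xi)\ge x\big)\le e^{-x^2/2}$ for all $x\ge0$.*

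**Lemma 6 (Matrix Azuma; Tropp, 2012, Theorem 7.1).** *Let $D_1,\dots,D_K$ be a martingale difference sequence of symmetric $p\times p$ matrices, each of operator norm at most $R$. Then, for all $x\ge0$,*

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_{k=1}^KD_k\Big)\ge x\Big)\le p\exp\Big(-\frac{x^2}{8KR^2}\Big).$$
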